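# Tight Time Bounds for Learning Predictions in Online Graph Exploration

Claude

*Autonomous unpublished manuscript*

**Abstract.** A searcher who explores an unknown graph can be guided by a predicted tour. Eberle, Lindermayr, Megow, Nölke, and Schlöter showed that such predictions can be learned from polynomially many samples, in exponential time. We determine how much time can be saved by settling for an approximation. For every constant $0<\theta<1$, a tour within a factor $n^\theta$ of the best prediction can be learned in time $2^{O(n^{1-\theta}\log n)}$. Under the randomized Exponential Time Hypothesis, time $2^{n^{1-\theta-\varepsilon}}$ does not suffice, even if a single tour is optimal for every instance of the distribution. The same barrier appears for just two explicitly given graphs, whereas one graph admits a $3/2$-approximation in polynomial time. The proof rests on a general gap construction, which also determines the time–approximation trade-off for minimum-weight satisfying assignments of monotone circuits.

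## 1 Introduction

A robot that maps many similar environments should get better with experience. One way to use that experience is to distill past instances into a predicted route, and to protect the robot against the cases in which the route is poor. This paper is about the cost of the first step.

In online graph exploration [22], a searcher starts at a vertex $s$ of an undirected graph with $n$ vertices and non-negative edge costs $c$. She learns the edges at a vertex when she first visits it, and she must visit all vertices and return to $s$. Her cost is compared with the cost $\mathrm{OPT}(c)$ of a cheapest closed walk through all vertices. Nearest Neighbor is $\Theta(\log n)$-competitive [26]. Baligács, Coester, and Zbysiński [4] recently gave a constant-competitive algorithm, and no deterministic algorithm has a ratio below $4$ [3].

Eberle et al. [16] introduced predictions to this problem. We use their learning model, in which the graph is complete and the vertex set is fixed. A *tour prediction* is an order $\tau$ of the vertices, starting with $s$. Its cost $c(\tau)$ is that of moving to each vertex in turn, along a shortest path *through previously visited vertices*, and finally returning to $s$. Thus $\min_\tau c(\tau)=\mathrm{OPT}(c)$, and the prediction error is $\eta=c(\tau)-\mathrm{OPT}(c)$. For any $\lambda>0$, their robustified algorithm pays at most
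$$\min\Big\{(3+4\lambda)\,c(\tau),\ \big(1+\tfrac1{2\lambda}\big)(\lceil\log n\rceil+1)\,\mathrm{OPT}(c)\Big\}.$$

They also show that an order of nearly minimum expected error can be learned from a number of samples polynomial in $n$ and an upper bound on $\eta$. Their learner tries all orders, a choice they justify by the NP-hardness of the Traveling Salesperson Problem (TSP).

That justification leaves room for efficient approximate learning. Christofides' algorithm [12] gives a $3/2$-approximation for one cost vector. It does the same for any number of metric cost vectors, since their sum is again a metric. We show that the restriction to visited vertices changes the problem completely.

### 1.1 Our results

Call a distribution over cost vectors *realizable* if one order is optimal for every vector in its support. An *$(r,p)$-learner* draws independent samples from an arbitrary realizable distribution and, with probability at least $2/3$, returns an order $\tau$ such that
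$$\Pr_c[\,c(\tau)\le r\cdot\mathrm{OPT}(c)\,]\ge p.$$
The Exponential Time Hypothesis (ETH) says that 3SAT with $N$ clauses cannot be solved in time $2^{o(N)}$ [21]. Its randomized version says the same for bounded-error algorithms.

**Theorem 1.** *Fix $0<\theta<1$ and $0<\varepsilon<1-\theta$.*

1. *There is an $(n^\theta,0.99)$-learner that uses $O(n\log n)$ samples and $2^{O(n^{1-\theta}\log n)}$ arithmetic operations.*
2. *Under randomized ETH, no $(n^\theta,1/n)$-learner runs in time $2^{n^{1-\theta-\varepsilon}}$. Unless $\mathrm{NP}=\mathrm{RP}$, none runs in polynomial time.*
3. *Given two cost vectors, it is NP-hard to decide whether some order is optimal for both, or every order exceeds the optimum by a factor greater than $n^\theta$ for one of them. Under ETH, this cannot be decided in time $2^{n^{1-\theta-\varepsilon}}$.*

*The lower bounds hold for costs in $\{0,1,n\}$.*

In particular, any constant or polylogarithmic factor needs time $2^{n^{1-o(1)}}$, so the exhaustive learner of [16] is essentially optimal even for this much weaker goal. In our hard distributions, $\eta\le n^2$ and $\mathrm{OPT}(c)$ does not depend on $c$. By Markov's inequality, the lower bound therefore covers the expected-error objective of [16].

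It also covers *tree predictions*, which are followed in depth-first order. This is consistent with the efficient tree learner of [16], which minimizes the weight of the tree and not the cost of following it. Our bounds concern $c(\tau)$, and hence the prediction-dependent guarantee above. They do not bound the cost of an adaptive searcher, who can always fall back on [4].

Our second result supplies the gap. A *monotone circuit* has AND and OR gates of fan-in two. Its size counts inputs and gates, and the *weight* of an assignment is its number of ones.

**Theorem 2.** *For all constants $a,\zeta>0$, a 3SAT formula $\varphi$ with $N$ clauses, $N$ sufficiently large, can be transformed in polynomial time into a monotone circuit of size at most $N^{1+a+\zeta}$ with the following properties. If $\varphi$ is satisfiable, the circuit accepts an assignment of weight at most $N^{1+\zeta}$. Otherwise, it rejects every assignment of weight at most $N^{1+a-\zeta}$.*

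Here the accepted weight is almost linear in $N$, while the rejected weight is almost the size of the circuit. Under ETH, approximating the minimum accepted weight of a size-$M$ circuit within $M^\theta$ thus needs time $2^{M^{1-\theta-o(1)}}$. This is matched by trying all assignments of weight at most $M^{1-\theta}$, and returning the all-ones assignment if none is accepted. Composing a circuit with itself, the usual way to enlarge a gap, raises the accepted weight to a power and loses this exponent.

### 1.2 Further related work

We know of no earlier lower bound for learning tour predictions beyond those inherited from TSP.

Minimum-weight assignments of monotone circuits were studied by Alekhnovich et al. [1] and, in connection with AND/OR precedence constraints, by Goldwasser and Motwani [17]. Dinur and Safra [15] proved NP-hardness within a factor $2^{\log^{1-o(1)}M}$. Charikar, Naamad, and Wirth [9] obtained the factor $M^{1/3-\varepsilon}$ from a planted dense subgraph conjecture. See [11] for bounded depth and [19] for the parameterized problem. Umans [27] used dispersers to prove polynomial hardness for circuits that compute a monotone function but may contain negations. A trade-off of the same shape as ours is known for independent set [8].

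Our proof draws on several existing ideas. Marx [23] used perfect hashing in gap reductions for monotone circuits, and recursive decoding of hashed lists is used in group testing [24]. Soundness against lists of labels appears in the work of Barto and Kozik [5]. The view of locally consistent lists as a covering space comes from agreement testing [2, 13, 18]. Routing constraints through a product graph is a standard PCP technique [25].

## 2 A general gap construction

In this section, we prove Theorem 2. We first build a constraint system that, for unsatisfiable $\varphi$, has no consistent choice of short lists of labels. We then let the input of a circuit describe such lists by their hash values, and let the circuit discard inconsistent labels.

Throughout, $N$ is sufficiently large and logarithms are binary. An element of a set $A$ *collides* under a map $f$ if another element of $A$ has the same image. At most $2(|A|-|f(A)|)$ elements collide.

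### 2.1 Hashing short lists

**Lemma 3** (Guruswami, Umans, and Vadhan [20, Theorem 3.3]). *Let $q$ be a power of two, let $h\ge2$, and let $E$ be an irreducible polynomial of degree $\ell$ over $\mathbb F_q$. Identify $\alpha\in\{0,1\}^\ell$ with the polynomial that has these coefficients. For $y\in\mathbb F_q$, let*
$$g_y(\alpha)=\big((\alpha^{h^i}\bmod E)(y)\big)_{0\le i<e}\in\mathbb F_q^e .$$
*Put $\xi=\ell he/q$. If $|A|\le h^e$, then $\mathbb E_y|g_y(A)|\ge(1-\xi)|A|$.*

These maps can be constructed and evaluated in polynomial time. For $h=2$, they are $\mathbb F_2$-linear because squaring is additive (cf. [10]). We need two extensions.

**Lemma 4.**

*(a) Let $|A|\le h^{ej}$, let $\pi_1,\dots,\pi_j\colon A\to\{0,1\}^\ell$ be injective, and let $y_1,\dots,y_j$ be independent and uniform. In expectation, at most $2j\xi|A|$ elements collide under $(g_{y_1}\circ\pi_1,\dots,g_{y_j}\circ\pi_j)$.*

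*(b) Let $A$ be a set of at most $2^e$ binary matrices of the same shape, with $\ell$ rows. If one random $g_y$ is applied to all columns, then in expectation at most $4e\xi|A|$ matrices collide.*

*Proof.* (a) The case $j=0$ is trivial. Otherwise, split $A$ into at most $h^{e(j-1)}$ parts of size at most $h^e$. In each part, keep one element per value of the first map. This loses at most $\xi|A|$ elements in expectation and leaves at most $h^{e(j-1)}$ elements with any given value. By induction, the expected number of images is at least $(1-j\xi)|A|$.

(b) Arrange $A$ in a trie, column by column. At each trie node, sort the children by their numbers of leaves $n_1\ge n_2\ge\cdots$. Call a child *lost* if its column has the same image as the column of an earlier child.

The first child is never lost. By Lemma 3, the first $j$ children therefore include at most $2\xi(j-1)$ lost ones in expectation. Summation by parts bounds the expected number of leaves below lost children by $2\xi\sum_{j\ge2}n_j$.

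A path from the root enters a child other than the first at most $\log|A|\le e$ times. Hence, in expectation, at most $2e\xi|A|$ leaves lie below any lost child. The other leaves have distinct images. ∎

### 2.2 A constraint system without short consistent lists

A *constraint system* is a graph in which each node has a set of *admissible labels* in $\{0,1\}^b$, and each edge $uv$ has two maps $\pi_{uv},\pi_{vu}\colon\{0,1\}^b\to\{0,1\}^b$. A *solution* consists of admissible labels $\alpha_v$ with $\pi_{uv}(\alpha_u)=\pi_{vu}(\alpha_v)$ on every edge.

**Lemma 5.** *For each integer $d\ge2$, there are $\delta\in(0,1)$ and $C\ge1$ such that the following holds for every constant $\mu>0$. From $\varphi$, one can compute in polynomial time a constraint system with $b=\lceil N^{3/d}\rceil$, at most $Nb$ nodes, and degree at most $b$. Its maps and admissible sets are given by Boolean circuits of size $O(b^2)$. There is a probability measure $\nu$ on the nodes, with $\nu(v)\le b/N$, such that:*

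*(i) If $\varphi$ is satisfiable, the system has a solution.*

*(ii) Let $\varphi$ be unsatisfiable, $\mu'\ge\mu$, and $W\ge0$. Give each node a list $L_v$ of at most $N^{\log N}$ admissible labels. Suppose that there is a set $B$ with $\nu(B)\le\mu'$ such that every edge with both ends outside $B$ satisfies*
$$|\pi_{uv}(L_u)\,\triangle\,\pi_{vu}(L_v)|\le W+\delta(|L_u|+|L_v|).\tag{1}$$
*Then the nodes with $|L_v|>2W/\delta$ have measure at most $C\mu'$.*

*Proof.* *Constraints on a grid.* The quasi-linear PCP theorem [7, 14] turns $\varphi$ into a binary constraint problem with $N\operatorname{polylog}N$ variables, constant alphabet, and constant degree. It is satisfiable if $\varphi$ is. Otherwise, every assignment violates a constant fraction of the constraints. After copying and padding, the variable set is $H^d$, where $|H|$ is a power of two and $N\le|H|^d\le N\operatorname{polylog}N$.

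Split the constraints into $O(1)$ matchings and view each as a permutation of $H^d$. Every such permutation can be written, in polynomial time, as a product of $2d-1$ permutations that each change only one fixed coordinate [6]. Let each variable also store the values routed through it. Require that they are copied correctly, and check each original constraint at the end of its route.

We obtain values in $\mathbb F_2^{t}$ with $t=O(d)$, and $O(d)$ permutations $\psi$, each changing at most one fixed coordinate. There is one constraint on $(p,\psi(p))$ for each $\psi$ and each $p\in H^d$. Every new constraint belongs to a single route. So, if $\varphi$ is unsatisfiable, every assignment violates at least a fraction $\gamma=\gamma(d)>0$ of them. Set $\delta=\gamma/(256d^2)$.

*The system.* Apply Lemma 3 with $\ell=|H|$, $h=2$, $e=\lceil\log N\rceil^2$, and the least power of two $q$ for which $4e\xi\le\delta\mu$. Fix $\chi\colon\mathbb F_q\to H$ with fibers of equal size, and apply it to tuples coordinatewise. On $\mathbb F_2^H$, define the linear maps
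$$M_y(\alpha)=(\alpha_{\chi(y)},\,g_y(\alpha))\quad(y\in\mathbb F_q),\qquad M_*=\mathrm{id}.$$

The nodes are the words $v\in(\mathbb F_q\cup\{*\})^d$ with zero, one, or two stars, called *points*, *lines*, and *planes*. The labels of $v$ are the elements of the tensor product of $\mathbb F_2^t$ and the codomains of $M_{v_1},\dots,M_{v_d}$, padded with zeros to $b$ bits. If $v$ arises from $u$ by replacing a star with $y$, then $uv$ is an edge. The map $\pi_{uv}$ applies $M_y$ in that factor, and $\pi_{vu}$ is the identity.

Read the first coordinate in each of the factors indexed by letters of $\mathbb F_q$. For a label of a point $x$, this gives a value for the variable $\chi(x)$. For a label of a line, it gives an assignment to the corresponding line of $H^d$. A line label is admissible if this assignment satisfies all constraints within that line. All point and plane labels are admissible.

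The measure $\nu$ chooses the set of star positions uniformly, and then the letters uniformly. The size bounds follow from $q=|H|\operatorname{polylog}N$. A satisfying assignment $w\in(\mathbb F_2^H)^{\otimes d}\otimes\mathbb F_2^t$ gives the solution $\alpha_v=(M_{v_1}\otimes\dots\otimes M_{v_d}\otimes\mathrm{id})w$. This proves (i). In the proof of (ii), hidden constants depend only on $d$.

*Transporting labels.* Consider an edge $uv$, where $u$ has more stars. Call it *good* if both ends lie outside $B$ and at most $\delta|L_u|$ labels of $L_u$ collide under $\pi_{uv}$. By Lemma 4(b) and Markov's inequality, all but an $O(\mu')$ fraction of the edges with any given star positions are good.

*Link* $\alpha\in L_u$ to $\pi_{uv}(\alpha)$ if $\alpha$ does not collide and its image lies in $L_v$. The links form a partial bijection between $L_u$ and $L_v$. Composing these along a walk gives a partial bijection that we call *transport*. We claim:

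$(\ast)$ If a walk of at most $2d$ good edges starts at $v$ and $|L_v|>W/\delta$, then transport is defined on all but a $16d\delta$ fraction of $L_v$.

Indeed, let $S$ be the largest list size on the walk. The right side of (1) is at most $3\delta S$, so the links of each edge miss at most $4\delta S$ labels on either side. Consecutive list sizes thus differ by at most $4\delta S$, which gives $|L_v|\ge S/2$. Transport loses at most $8d\delta S$ labels, and $(\ast)$ follows.

*Comparing walks.* The *canonical walk* from a point $z$ to a point $x$ treats the coordinates $i=1,\dots,d$ in order, replacing $z_i$ by a star and then by $x_i$. Fix $i$, and write $v^*$ for $v$ with a star in position $i$. Let $v_0,\dots,v_k=x$ be the part of the canonical walk after coordinate $i$ has been set. The node just before $v_0$ is $v_0^*$.

For $0\le j\le k$, let $\omega_j$ follow the canonical walk to $v_0^*$ and continue with
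$$v_1^*,\dots,v_j^*,\ v_j,\dots,v_k .$$
Each of these walks has $2d$ edges. The walk $\omega_0$ is canonical, and $\omega_k$ reaches $x$ from the line $x^*$.

If the transports of a label along all $\omega_j$ are defined, then they agree. To see this, note that $\omega_j$ and $\omega_{j+1}$ take the two routes from $v_j^*$ to $v_{j+1}$ around a square consisting of a plane, two lines, and a point.

- If $v_j^*$ is the plane, the routes agree because maps on different tensor factors commute.
- Otherwise, $v_j$ is the point. By the same commutativity, the two routes give labels in $L_{v_{j+1}}$ with the same image at $v_j$. One of them is linked to that image and hence does not collide. So they are equal.

Now let $x'$ differ from $x$ only in coordinate $i$. The walk to the line $x^*$ is the same for both points. If all of the at most $4d$ transports for $x$ and $x'$ are defined, then the canonical transports to $x$ and $x'$ are projections of one admissible line label. Their values therefore satisfy every constraint on $\chi(x)$ and $\chi(x')$.

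*Decoding.* For each coordinate and each element of $H$, choose a preimage under $\chi$ uniformly and independently. This defines a map $\iota\colon H^d\to\mathbb F_q^d$. Choose a uniform constraint $(p,\psi(p))$ and a uniform point $z$, and put $x=\iota(p)$ and $x'=\iota(\psi(p))$.

Given $\psi$, each of $x$ and $x'$ is uniform. Hence each edge of the walks above is uniform among the edges with its star positions, and all these edges are good with probability $1-O(\mu')$. Call $z$ *typical* if this probability, conditioned on $z$, is at least $1-\gamma/4$. All but an $O(\mu')$ fraction of the points are typical.

Suppose that a typical $z$ has $|L_z|>W/\delta$. Pick $\alpha\in L_z$ uniformly. Assign to each $p\in H^d$ the value of the canonical transport of $\alpha$ to $\iota(p)$, or zero if it is undefined. By $(\ast)$, the expected fraction of violated constraints is at most $\gamma/4+4d\cdot16d\delta=\gamma/2$, a contradiction. So typical points have $|L_z|\le W/\delta$.

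Finally, take a random line or plane $v$ and replace its stars, one after the other, by random letters. With probability $1-O(\mu')$, this walk is good and ends at a typical point. In that case $(\ast)$ rules out $|L_v|>2W/\delta$. ∎

### 2.3 The circuit

Fix an integer $D>\max\{3,12a/\zeta\}$, and let
$$h=\lceil N^{a/D^3}\rceil,\qquad K=h^{D^2}=\Theta(N^{a/D}).$$
Take the system of Lemma 5 with $\mu=\frac12(2C+1)^{-D}$, for a constant $d$ to be chosen at the end. The notation $\lesssim$ hides factors $b^{O(1)}$ whose exponent depends only on $D$. Constants and polylogarithmic factors are at most $b$, so it hides those as well.

From now on, $g_y$ denotes the maps of Lemma 3 for this $h$, with $\ell=b$, $e=D^2$, and the least power of two $q\ge8D^4bh$. They apply to sets of size up to $K$, with $\xi\le1/(8D^2)$. Their codomain has size $G=q^{D^2}\lesssim K$.

A *digit* at a node $v$ is a pair $(y,\pi)$, acting on labels as $g_y\circ\pi$. Here $\pi$ is either an edge map $\pi_{vu}$ or the $l$-th *truncation*, $1\le l\le b$, which keeps the first $l$ bits and sets the others to zero. A digit is *plain* if $\pi$ is the $b$-th truncation. Each node has at most $F=2bq\lesssim h$ digits.

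A *cell of level $j$* at $v$ is a sequence of $j$ digits, each with a prescribed value. It *contains* the labels on which the digits take these values. Its *children* arise by appending one more digit and value. If all digits of a cell at $u$ use $\pi_{uv}$, its *twin* at $v$ arises by replacing $\pi_{uv}$ with $\pi_{vu}$. In particular, the level-0 cell at $u$ has a twin at every neighbor.

The circuit has one input for each cell of level $D$. For $j=D-1,\dots,0$, *stage $j$* receives a set $X$ of cells of level $j+1$ and computes a set $Y$ of cells of level $j$. The circuit accepts if the last stage returns all cells of level $0$.

Call a level-$j$ cell *heavy* if at least $K/2$ of its children are in $X$, and *light* otherwise. A stage recovers the labels of each light cell and prunes them for $I=2D\lceil\log N\rceil^2$ rounds. We make no soundness claim for heavy cells.

**Lemma 6.** *Stage $j$ can be implemented by a monotone circuit with $\lesssim K^{10}$ gates per level-$j$ cell so that the following hold.*

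*(a) If $(\alpha_v)$ is a solution and $X$ includes, at every node $v$, all level-$(j+1)$ cells that contain $\alpha_v$, then $Y$ includes all such cells of level $j$.*

*(b) For every $X$, each light cell $\sigma$ has sets $A^0(\sigma)\supseteq\dots\supseteq A^I(\sigma)$ of fewer than $K$ admissible labels contained in $\sigma$, with these properties.*

- *(P1) Let $\alpha\in A^{i+1}(\sigma)$. If a light cell $\sigma'$ at the same node contains $\alpha$, and its digits differ from those of $\sigma$ in at most one position, then $\alpha\in A^i(\sigma')$.*
- *(P2) Let $\alpha\in A^{i+1}(\sigma)$, where $\sigma$ is at $u$ and has a light twin $\sigma'$ at $v$. Then $\pi_{uv}(\alpha)\in\pi_{vu}(A^i(\sigma'))$.*
- *(P3) If $\sigma\in Y$, then $A^I(\sigma)\neq\emptyset$.*

*Proof.* A *register* has a presence wire and two wires per bit, one for the bit and one for its negation. It *holds* a string if exactly the presence wire and the wires spelling that string are on. It *covers* the string if at least these wires are on, and it is *empty* if all wires are off.

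Pushing negations to the inputs turns any Boolean predicate into a monotone *test*, at most doubling its size. The test is correct on registers that hold strings. By monotonicity, it accepts whenever its registers cover strings that satisfy the predicate.

*Recovering labels.* Fix a cell $\sigma$, and let $S_0$ consist of the empty string. Let $S_l$ consist of the one-bit extensions $\alpha$ of strings in $S_{l-1}$ such that, for every $y$, the set $X$ includes the child of $\sigma$ given by $y$, the $l$-th truncation, and the value $g_y(\alpha0^{b-l})$. If $|S_l|\ge K$, then Lemma 3 shows that $\sigma$ is heavy.

Take a prime $P$ with $b^2K^2<P\le2b^2K^2$. For $\rho\in\mathbb F_P$, let $\phi_\rho(\alpha)=\sum_l\alpha_l\rho^l$. Two distinct strings of equal length have the same image for at most $b$ values of $\rho$. For each light $\sigma$, we may therefore fix, for the analysis, some $\rho_\sigma$ such that $\phi_{\rho_\sigma}$ is injective on each $S_l$.

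We build registers $R_l(\sigma,\rho,z)$ for all $\rho,z\in\mathbb F_P$. For $l=0$, the register holds the empty string if $z=0$ and is empty otherwise. For $l\ge1$ and each bit $t$, append $t$ to $R_{l-1}(\sigma,\rho,z-t\rho^l)$. AND every wire of the result with the presence wire and with the condition on $X$ that defines $S_l$. This condition is an AND over $y$ of an OR over the $G$ possible values, each term being the AND of a test and a wire of $X$. Let $R_l(\sigma,\rho,z)$ be the wire-by-wire OR of the two results.

By induction, $R_l(\sigma,\rho,\phi_\rho(\alpha))$ covers $\alpha$ for all $\alpha\in S_l$ and all $\rho$. If $\sigma$ is light and $\rho=\rho_\sigma$, these registers hold their strings and all others are empty.

*Pruning.* Give $R(\sigma,\rho,z)=R_b(\sigma,\rho,z)$ flags $f^i(\sigma,\rho,z)$ for $0\le i\le I$. The flag $f^0$ is the AND of the presence wire and the test that the content is admissible and contained in $\sigma$. To *query* a cell $\sigma'$ with a relation $Q$ in round $i$ means to compute
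$$\bigwedge_{\rho'}\bigvee_{z'}\Big(f^i(\sigma',\rho',z')\wedge Q\big(R(\sigma,\rho,z),R(\sigma',\rho',z')\big)\Big),$$
where $Q$ is implemented as a test. The flag $f^{i+1}(\sigma,\rho,z)$ is the AND of $f^i(\sigma,\rho,z)$ and the following conditions.

- For each position and each digit, consider the $G$ cells obtained from $\sigma$ by putting that digit, with any value, in that position. For one such cell $\sigma'$, the register passes the test for being contained in $\sigma'$, and the equality query to $\sigma'$ succeeds.
- For each twin of $\sigma$, along an edge $uv$, the query to the twin with the relation $\pi_{uv}(\alpha)=\pi_{vu}(\beta)$ succeeds.

Put $\sigma$ in $Y$ if $\bigwedge_\rho\bigvee_z f^I(\sigma,\rho,z)=1$.

In case (a), let $\sigma$ be a cell at $v$ containing $\alpha_v$. For every $\rho$, the register with index $\phi_\rho(\alpha_v)$ covers $\alpha_v$. By induction on $i$, the flags of all these registers stay on. For (b), let $A^i(\sigma)$ consist of the strings held by the registers $R(\sigma,\rho_\sigma,z)$ with $f^i=1$. Looking at the term $\rho'=\rho_{\sigma'}$ of a query gives (P1) and (P2), and the term $\rho=\rho_\sigma$ of the output gives (P3).

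The number of gates per cell is $\lesssim P^4FG\lesssim K^{10}$. ∎

### 2.4 Each stage shrinks its input

Define
$$\Lambda=100D\delta^{-1}\big(F\lceil G/K\rceil\big)^D\lesssim h^D,\qquad T_j=\tfrac12(K/\Lambda^2)^j .$$

**Lemma 7.** *Let $\varphi$ be unsatisfiable and $\mu'\ge\mu$. If the nodes with more than $T_{j+1}$ cells in $X$ have measure at most $\mu'$, then the nodes with more than $T_j$ cells in $Y$ have measure at most $(2C+1)\mu'$.*

*Proof.* Call a node *normal* if it has at most $T_{j+1}$ cells in $X$. A normal node has at most $U=2T_{j+1}/K$ heavy cells. Note that $8\Lambda U<K^j$.

Say that $\alpha$ is *alive in $\sigma$ at time $i$* if $\sigma$ is light and $\alpha\in A^i(\sigma)$. Each sequence of $j$ digits determines one cell containing $\alpha$. Let $L^i_v$ be the set of labels that are alive at time $i$ for at least half of the sequences of $j$ plain digits at $v$. These lists have polynomial size and decrease with $i$. Call a light cell $\sigma$ at $v$ *$i$-spurious* if $A^{i+D}(\sigma)\not\subseteq L_v^i$. Below, $0\le i\le I-2D$.

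*Claim 1. A normal node has at most $\Lambda U$ cells that are heavy or $i$-spurious.*

Fix a digit sequence. From each spurious cell $\sigma$ with these digits, pick one label of $A^{i+D}(\sigma)\setminus L^i_v$. Split the $G$ digit values into $\lceil G/K\rceil$ classes of size at most $K$. There is a subset $A$, containing at least a $\lceil G/K\rceil^{-j}$ fraction of the picked labels, on which each digit stays within one class.

Replace the digits one at a time by independent random plain digits. After $l$ replacements, the labels of $A$ that agree on the remaining old digits form groups of size at most $K^l$. Apply Lemma 4(a) to each group. In expectation, at most $2D^2\xi|A|\le|A|/4$ labels collide under any of the $j+1\le D$ sequences.

With probability at least $1/2$, a given label of $A$ is not alive at time $i$ in its last cell. By (P1), one of its $j+1$ cells is then heavy. So, for some outcome, at least $|A|/4$ labels never collide and meet a heavy cell. Each sequence accounts for at most $U$ of them, and hence $|A|\le4DU$. Summing over the at most $F^j$ digit sequences proves the claim.

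*Claim 2. If $u$ and $v$ are adjacent and normal, then $|\pi_{uv}(L_u^{i+2D})\setminus\pi_{vu}(L_v^i)|\le8\Lambda U$.*

Otherwise, choose $A\subseteq L_u^{i+2D}$ with $8\Lambda U<|A|\le K^j$ whose images under $\pi_{uv}$ are distinct and lie outside $\pi_{vu}(L^i_v)$. Start with $j$ random plain digits and replace them one at a time by independent random digits $(y,\pi_{uv})$. Each label of $A$ is alive in its first cell at time $i+2D$ with probability at least $1/2$. By Lemma 4(a), there is an outcome in which at least $|A|/4$ labels have this property and never collide.

At most $DU$ of these labels meet a heavy cell at $u$. By (P1), each of the others is alive in its last cell at time $i+D+1$. By (P2), the twin of that cell is heavy or $i$-spurious. These twins are distinct, so Claim 1 gives $|A|/4\le DU+\Lambda U\le2\Lambda U$, a contradiction.

*Applying Lemma 5.* Divide the rounds into $\lceil\log N\rceil^2$ epochs of length $2D$. A list of polynomial size can lose more than a $\delta$ fraction of its labels in only $O(\log N)$ epochs. Hence there is an epoch, starting at some time $i$, in which the nodes suffering such a loss have measure at most $\mu$.

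Let $B$ consist of these nodes and the nodes that are not normal, so that $\nu(B)\le2\mu'$. By Claim 2, applied in both directions, the lists $L^i_v$ satisfy (1) with $W=16\Lambda U$. By Lemma 5, outside a set of measure at most $(2C+1)\mu'$, every node $v$ is normal and has $|L^i_v|\le32\Lambda U/\delta$.

By (P3), a cell of $Y$ at such a node is heavy, is $i$-spurious, or contains a label of $L^i_v$. The number of these cells is at most
$$\Lambda U+F^j\cdot32\Lambda U/\delta\le\Lambda^2U/2=T_j.\qquad\blacksquare$$

*Proof of Theorem 2.* The circuit has $\lesssim N(FG)^D\lesssim NK^{D+1}$ cells, and hence size $\lesssim NK^{D+11}$. If $\varphi$ is satisfiable, then by Lemma 6(a) it accepts the set of level-$D$ cells containing the labels of a solution. This set has size at most $NbF^D\lesssim NK$.

Let $\varphi$ be unsatisfiable, and consider an assignment of weight at most $\mu T_DN/b$. The nodes with more than $T_D$ chosen cells have measure at most $\mu$. After $D$ applications of Lemma 7, the nodes with more than $T_0=1/2$ cells have measure at most $1/2$. Some level-0 cell is therefore missing, and the circuit rejects. Since $\Lambda^{2D}\lesssim K^2$, we have $\mu T_DN/b\gtrsim NK^{D-2}$.

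Now choose $d$ so large that the hidden powers of $b=\lceil N^{3/d}\rceil$ are at most $K$. The size is then at most $NK^{D+12}$, the accepted weight is at most $NK^2$, and the rejected weights include all those up to $NK^{D-3}$. As $K=\Theta(N^{a/D})$ and $D>12a/\zeta$, these bounds imply the theorem.

Finally, propagate away the constant wires. If the output itself becomes constant, this decides $\varphi$, and we return a single input or the AND of $\lceil N^{1+a}\rceil$ inputs, as appropriate. ∎

## 3 Online graph exploration with learned predictions

In this section, we prove Theorem 1. We first give the learning algorithm and then apply Theorem 2 to show that its exponent is optimal.

### 3.1 An approximate learning algorithm

The following lemma does not assume realizability.

**Lemma 8.** *Given cost vectors $c_1,\dots,c_m$ and $2\le r\le n$, an order that minimizes $\sum_ic_i(\tau)$ within a factor $r$ can be found with $m\cdot n^{O(n/r)}$ operations.*

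*Proof.* Measure distances by summing, over all $c_i$, the shortest-path distances through visited vertices. They can only decrease as more vertices are visited.

Let $\tau^*$ be optimal, with total cost $Z$, and let $p=\lceil2n/(r-1)\rceil$. Greedily cut $\tau^*$ into at most $p$ segments such that the steps inside each segment cost at most $Z/p$ in total. Let $u_1=s,u_2,\dots$ be their first vertices.

In phase $l$, move to $u_l$. Then repeatedly visit the unvisited vertex nearest to $u_l$ and return, for as long as that vertex is within distance $Z/p$. By induction, the first $l$ segments have been visited after phase $l$, because the first missing vertex of segment $l$ would be within this distance.

The moves between the $u_l$ and the final return can thus imitate $\tau^*$, at total cost at most $Z$. The round trips cost at most $2nZ/p$. Hence the order of first visits costs at most $rZ$.

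With ties broken in a fixed way, this order is determined by the vertices $u_l$ and the number of round trips in each phase. Try all $n^{O(p)}$ possibilities and return the best. ∎

*Proof of Theorem 1(1).* Let $r=n^\theta$, and assume that $n$ is large. Scale each sample so that its minimum spanning tree has cost $1$, which gives $1\le\mathrm{OPT}\le2$. If the tree has cost zero, scale instead so that all positive costs exceed $r$.

By realizability, some order has average cost at most $2$. Lemma 8, with factor $r/400$, returns an order of average cost at most $r/200$. On all but a $1/200$ fraction of the samples, its cost is at most $r$, and hence at most $r\cdot\mathrm{OPT}$.

Take $O(n\log n)$ samples. By Hoeffding's inequality and a union bound over at most $n!$ orders, with probability at least $2/3$ the empirical frequency of $c(\tau)\le r\cdot\mathrm{OPT}(c)$ is within $1/200$ of its probability for every $\tau$. ∎

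### 3.2 Hardness of learning the predictions

The *entry cost* of an order is the sum, over all vertices $v\ne s$, of the cost of the cheapest edge from $v$ to an earlier vertex. It is at most $c(\tau)$, since every step ends with such an edge.

**Lemma 9.** *Let a monotone circuit of size $M$ have more than $T$ inputs, and let $1\le k\le T$ be an integer. For any $\Omega\ge2$ with $\Omega>T$, one can construct cost vectors $c_1,c_2$ with values in $\{0,1,\Omega\}$ on $O(M)$ vertices, with $\mathrm{OPT}(c_1)=\mathrm{OPT}(c_2)=2k$, such that:*

*(a) If the circuit accepts an assignment of weight at most $k$, some order is optimal for both.*

*(b) If some order has entry cost at most $T$ for both, the circuit accepts an assignment of weight at most $T$.*

*Proof.* Let $o$ be the output of the circuit. The vertices are $s$, a set of $k$ *leaves*, and the vertices in the table. Each vertex $v$ in the table has two sets of *parents*, $P_1(v)$ and $P_2(v)$.

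| Vertex $v$ | $P_1(v)$ | $P_2(v)$ |
|---|---|---|
| gate $g=u\wedge w$ | $\{u\}$ | $\{w\}$ |
| gate $g=u\vee w$ | $\{s\}$ | $\{g_u,g_w\}$ |
| $g_u$, for each predecessor $u$ of an OR gate $g$ | $\{u\}$ | $\{s\}$ |
| shortcut vertex $z$ | $\{s\}$ | $\{o\}$ |
| input $x$ | $\{z\}$ | $\{s\}$ |
| $x'$, for each input $x$ | $\{s,x\}$ | $\{x\}$ |

Under $c_i$, the edges between $v$ and $P_i(v)$ cost $0$. The edges between $s$ and the leaves cost $1$ under both vectors, and the edges between leaves and inputs cost $1$ under $c_1$. All other edges cost $\Omega$.

Under either vector, the zero-cost edges connect all vertices except the leaves. Entering and leaving the leaves costs at least $2k$, and round trips from $s$ attain this. So both optima equal $2k$.

(a) By monotonicity, the circuit accepts a set $\{x_1,\dots,x_k\}$ of exactly $k$ inputs. For $l=1,\dots,k$, list the $l$-th leaf, $x_l$, and $x_l'$. Under either vector, such a triple can be visited from $s$, with return to $s$, at cost $2$. Afterwards, $x_l$ and $x_l'$ are joined to $s$ by visited paths of cost zero.

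Next list the true gates in topological order, putting before each OR gate $g$ the vertex $g_u$ of a true predecessor. Then list $z$, the remaining inputs, and all remaining vertices in topological order. Each of these vertices has an earlier parent of each kind, so no further cost arises.

(b) Every vertex other than $s$ has, under each vector, an edge of cost at most $1$ to an earlier vertex. We show by induction along the order that every non-input vertex $v$ of the table is preceded by a member of $P_i(v)$, for $i=1,2$.

This is clear if $s\in P_i(v)$. Otherwise, since $v$ has no edges of cost $1$, it has an earlier neighbor $u$ at $c_i$-cost zero. If $u\notin P_i(v)$, then $v\in P_i(u)$. The vertex $v$ is not an input, and the cases $(v,i)=(z,1)$ and $(v,i)=(g_w,2)$ are excluded because there $s\in P_i(v)$. In all other cases, the table shows that $u$ is not an input and $P_i(u)=\{v\}$. By induction, $v$ precedes $u$, a contradiction.

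Let $X$ be the set of inputs that precede $z$. It follows that every gate preceding $z$ is true under $X$, and that $o$ precedes $z$. So the circuit accepts $X$.

The zero-cost neighbors of $x\in X$ under $c_1$ are $z$, $x'$, and the vertices $u$ with $P_1(u)=\{x\}$. All of them come after $x$. Thus each $x\in X$ contributes at least $1$ to the entry cost, and $|X|\le T$. ∎

*Proof of Theorem 1(2) and (3).* Choose $a$ with $a/(1+a)=\theta+\varepsilon/2$. Then choose $\zeta>0$ so small that
$$a-3\zeta>\theta(1+a+2\zeta)\qquad\text{and}\qquad(1-\theta-\varepsilon)(1+a+2\zeta)<1.\tag{2}$$
Apply Theorem 2, and set $k=\lceil N^{1+\zeta}\rceil$ and $T=N^{1+a-\zeta}$. Add unused inputs if necessary, so that there are more than $T$.

Take $J$ copies of the construction of Lemma 9 that share only $s$, with $J=1$ for (3) and $J=\lceil N^\zeta\rceil$ for (2). The total number of vertices satisfies $T<n=O(N^{1+a+2\zeta})$. Set $\Omega=n$, and let edges between different copies cost $n$. For any choice of $c_1$ or $c_2$ in each copy, the optimum is $2kJ$. The inequalities (2) give
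$$n^\theta\cdot2kJ\le T\qquad\text{and}\qquad n^{1-\theta-\varepsilon}=o(N).$$
Part (3) now follows directly from Theorem 2 and Lemma 9.

For part (2), give each copy $c_1$ or $c_2$ independently and uniformly. This distribution can be sampled in polynomial time. If $\varphi$ is satisfiable, it is realizable: concatenate the orders of Lemma 9(a).

Run the learner within its time bound. Declare $\varphi$ satisfiable if, on some copy, the returned order has entry cost at most $T$ under both $c_1$ and $c_2$. By Lemma 9(b) and Theorem 2, this never happens for unsatisfiable $\varphi$.

Suppose that there is no such copy. Edges between copies cannot lower entry costs. So each copy, independently and with probability at least $1/2$, contributes more than $T$ to the entry cost. Therefore
$$\Pr_c[\,c(\tau)\le n^\theta\,\mathrm{OPT}(c)\,]\le2^{-J}<1/n,$$
and the learner has failed. For satisfiable $\varphi$, this has probability at most $1/3$.

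We thus decide 3SAT with one-sided error in time $2^{o(N)}$, or in polynomial time if the learner is polynomial. ∎

## 4 Conclusion

Under randomized ETH, learning a tour prediction within a factor $n^\theta$ takes time $2^{n^{1-\theta\pm o(1)}}$, even when a perfect prediction exists. The difficulty comes from the rule that the searcher moves only through visited vertices, since without it a $3/2$-approximation is available in polynomial time. Efficient learning on general graphs therefore needs predictions that adapt to what the searcher has seen. It remains open what competitive ratio an efficiently trained adaptive searcher can achieve on realizable distributions.
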